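# Edit distance approximation of witnesses: two guesses, three guesses and many

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how well an $n$-bit solution, such as a satisfying assignment or the phrase boundaries of an alignment, can be approximated in edit distance by an algorithm that returns several guesses of any lengths. With one guess, distance $n/2-n^\epsilon$ is known to be NP-hard to reach. We show that for 3SAT this remains true with two guesses. With three the barrier disappears: for all large $n$ there are three explicit strings such that every binary string of length $n$ is within distance $n/2-\Omega(n/\log n)$ of one of them. Two guesses suffice when the number of ones is known, as in phrase-to-word alignment and vertex cover. Further guesses add little. Unless NP = RP, no randomized polynomial-time algorithm for 3SAT or vertex cover produces a list reaching distance $n/2-n(\log\log n)^7/\log n$. As a by-product, the best rate of binary codes list-decodable from a $1/2-\epsilon$ fraction of edits is $\exp(-\tilde\Theta(1/\epsilon))$.

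**Keywords** Structure approximation · Edit distance · Phrase alignment · Covering radius · List decoding · Lower bounds

## 1 Introduction

A phrase alignment splits two sentences into phrases and pairs them up. Finding the best one is NP-hard (DeNero and Klein 2008), so it is natural to settle for an answer that resembles a correct one. Hamilton et al. (2007) call this *structure approximation*. Fleming, Kolokolova and Nizamee (2015) studied it for alignment and decoding, measuring resemblance by edit distance. They showed that, unless P = NP, an $n$-bit solution cannot be approximated within distance $n/2-n^\epsilon$ for satisfiability, vertex cover, or the boundaries in phrase-to-word sentence alignment (PWSA). This matches the Hamming distance bound of Sheldon and Young (2013).

Translation systems often return a list of candidates. We ask what becomes of the edit distance bound when several guesses are allowed and only one has to be good.

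For Hamming distance, lists change little. By Hoeffding's inequality, for any polynomial number of fixed guesses some string is at distance $n/2-O(\sqrt{n\log n})$ or more from all of them. Examining the instance does not help much either. For many natural witnesses, distance $n/2-n^{1-\delta}$, for some $\delta>0$, cannot be reached even with inverse polynomial probability unless NP = RP (Feige et al. 2000). Edit distance turns out to behave differently.

### 1.1 Our results

Call $n/2$ minus the edit distance the *gain* of a guess on an $n$-bit solution. Guesses may have any length, in both our upper and our lower bounds.

For all large $n$, we construct three strings, depending only on $n$, one of which has gain $\Omega(n/\log n)$ on any given solution (Theorem 1). They apply to every problem with binary solutions. Choosing one at random succeeds with probability $1/3$, so the bound of Feige et al. has no edit distance analogue. For PWSA and vertex cover two guesses are enough (Corollary 1).

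For 3SAT the third guess is needed. A deterministic polynomial-time algorithm with two guesses and gain $n^\epsilon$ would give P = NP (Theorem 2).

The gain $n/\log n$ is optimal up to a factor $O((\log\log n)^7)$. This holds unconditionally for any $2^{n^{1-\gamma}}$ fixed guesses, for fixed $\gamma>0$ (Theorem 3). Unless NP = RP, it also holds for all randomized polynomial-time algorithms for 3SAT and vertex cover (Theorem 4 and Corollary 3).

Finally, list decoding from a $1/2-\epsilon$ fraction of edits is possible at positive rate, but only at a rate exponentially small in $1/\epsilon$ (Corollary 2). For Hamming errors the corresponding rate is $\Theta(\epsilon^2)$.

## 2 Edit distance and gain

We write bits as $+$ and $-$ and identify them with $\pm1$. The string $\xi^r$ consists of $r$ copies of $\xi$, and $-x$ is the complement of $x$. Logarithms are binary unless written $\ln$.

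The edit distance $d_E(x,y)$ counts insertions, deletions and substitutions, each at unit cost. An edit sequence corresponds to an order-preserving *pairing* of some positions of $x$ with positions of $y$. The *score* of a pairing is the number of pairs of equal symbols minus the number of unpaired symbols of $y$. Its cost is $|x|$ minus its score. Hence the gain is

$$G(x,y)=|x|/2-d_E(x,y)=(\text{best score})-|x|/2 .$$

**Lemma 1**

(a) $G(x'x'',y)$ is the maximum of $G(x',y')+G(x'',y'')$ over all splittings $y=y'y''$.

(b) $G(x,y)\le |x|/2$, and $G(x,y)>0$ implies $|x|/2<|y|<3|x|/2$. One edit of either string changes $G$ by at most $3/2$.

(c) $2G(\xi^r,y)\le \xi\sum_j y_j-\big||y|-r\big|$.

(d) If $A\le|x|$, the best score of $x$ against $\xi^A$ is the minimum of $A$ and the number of symbols $\xi$ in $x$.

*Proof* Parts (a) and (b) are standard properties of $d_E$. In (c), there are at most $(|y|+\xi\sum_j y_j)/2$ equal pairs and at least $(|y|-r)^+$ unpaired symbols of $y$. In (d), pair $\xi^A$ with $A$ positions of $x$ that contain as many symbols $\xi$ as possible. □

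## 3 Three guesses

By Lemma 1(d), a guess $(-)^A(+)^A$ with $A<n/2$ can place its middle at any position of $x$ between $A$ and $n-A$, with no symbol of the guess left unpaired. We put a *probe* at this movable point. The probe profits from variation in the density of $x$ at any of about $\log n$ scales.

### 3.1 The construction

Assume $n=20d$ with $8\mid d$. Otherwise we ignore fewer than 160 symbols, which changes gains by $O(1)$. The guesses are

$$y_1=(-)^{8d}\,g\,(+)^{8d},\qquad y_2=(+)^{11d}(-)^{6d},\qquad y_3=(-)^{20d}.$$

To define the probe $g$, let $R$ be the largest power of two with $2^{82}R\le d/16$. For each scale $r=R/2^j$, $1\le j\le\log R$, put $T=T_r=2^{15+\lceil j/10\rceil}$. Note that $\sum_r1/T_r\le10/2^{15}$.

Take $T^4$ vectors $\sigma\in\{\pm\}^T$ whose coordinates are uniform and 4-wise independent. For example, evaluate each polynomial of degree at most 3 over $\mathbb F_T$ and keep one bit of each value. Each vector gives a *piece* $\sigma_0^r\cdots\sigma_{T-1}^r$. A *round* is the concatenation of these $T^4$ pieces, and has length $T^5r\le2^{80}R\,2^{-j/2}$.

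For each scale, $g$ contains the least number of rounds with total length at least $d/(16\log n)$. Thus $w=|g|\le d/16+2^{82}R\le d/8$.

### 3.2 The analysis

The *surplus* of two strings of equal length is their best score minus the score of the position-by-position pairing. It is nonnegative.

**Lemma 2** *Let $z$ consist of $T$ blocks of length $r$ with means $X_0,\dots,X_{T-1}$, and let $D_t=X_{t+1}-X_t$. If the signs $\sigma_t$ are uniform and 4-wise independent, the expected surplus of $z$ and $\sigma_0^r\cdots\sigma_{T-1}^r$ is at least $r(\sum_tD_t^2/440-1)$.*

*Proof* Greedily form disjoint stretches of blocks $a,\dots,b$, closing a stretch as soon as $V=\sum_{a\le t<b}D_t^2\ge432$. Since $D_t^2\le4$, a stretch together with the difference following it uses at most 440 of the total. So there are at least $\sum_tD_t^2/440-1$ stretches.

In one stretch, we may pair run $t$ with block $t+1$ for $a\le t<b$, leaving block $a$ and run $b$ unpaired. This raises the score by at least $r(Z/2-2)$, where $Z=\sum_{a\le t<b}\sigma_tD_t$.

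We have $\mathbb EZ=0$, $\mathbb EZ^2=V$ and $\mathbb EZ^4\le3V^2$. Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{V/3}\ge12$, as in Berger (1997). Hence $\mathbb E(Z/2-2)^+\ge1$. Changing the pairing only when it helps yields an expected $r$ or more per stretch. □

**Theorem 1** *For all sufficiently large $n$, the strings $y_1,y_2,y_3$ have length at most $n$ and are computable in time polynomial in $n$. Every $x\in\{\pm\}^n$ is within edit distance $n/2-\kappa n/\log n$ of one of them, where $\kappa=10^{-7}$.*

*Proof* Put $\tau=d/(10^5\log n)$, and suppose that all three best scores are below $10d+\tau$. For a cut after position $p$ of $x$, let $P_L,Q_L$ count the symbols $+$ and $-$ to its left, and $P_R,Q_R$ those to its right.

*Step 1: the long runs of the guesses are long enough.* By $y_3$, the string $x$ has fewer than $10d+\tau$ minuses. By $y_2$ with the cut at $14d$, we have $P_L(14d)<10d+\tau$. In particular, $x$ has fewer than $16d+\tau$ pluses.

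Now let $11d\le p\le12d$. The guess $y_2$ scores at least $P_L+\min(6d,Q_R)$. With $g$ unpaired, $y_1$ scores at least $\min(8d,Q_L)+\min(8d,P_R)-w$. Each of the following cases is therefore impossible.

- If $Q_R>6d$, then $P_L,Q_L<4d+\tau$, contradicting $p\ge11d$.
- If $Q_L>8d$, then $P_R,Q_R<2d+\tau+w$, contradicting $n-p\ge8d$.
- If $P_R>8d$, then $Q_L<2d+\tau+w$, so $x$ has more than $17d-\tau-w$ pluses.

So at all these cuts, none of the minima truncates a count.

*Step 2: averaging the position of the probe.* Write $z_i=x_{11d+i}$ and

$$H(p)=10d+\tau-(P_L+Q_R)(11d+p),\qquad 0\le p\le d .$$

By $y_2$, we have $H>0$. Also $z_p=H(p-1)-H(p)$.

Place the probe against $z_{u+1}\cdots z_{u+w}$, where $0\le u\le d-w$, and let $I(u)$ be the surplus. The two long runs of $y_1$ score

$$Q_L(11d+u)+P_R(11d+u+w)=10d-\tau-\frac w2+\frac{H(u)+H(u+w)}2 .$$

The probe scores $w/2+\frac12\sum_ig_iz_{u+i}+I(u)$. Therefore

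$$\frac{H(u)+H(u+w)}2+\frac12\sum_{i=1}^wg_iz_{u+i}+I(u)<2\tau .$$

Sum over $u$, using $\sum_uz_{u+i}=H(i-1)-H(d-w+i)$. Each $H(p)$ with $p<w$ or $p>d-w$ receives the coefficient $(1\pm1)/2\ge0$. Hence

$$\sum_{p=w}^{d-w}H(p)+\sum_uI(u)<2\tau d. \tag{1}$$

*Step 3: the density of $z$ varies.* Let $X_r(p)$ be the mean of $z_{p+1},\dots,z_{p+r}$. For $J=[d/2,3d/4)$, put

$$E_r=\sum_{p\in J}X_r(p)^2,\qquad \beta_r=\sum_{p\in J}\big(X_r(p+r)-X_r(p)\big)^2 .$$

Since $X_{2r}(p)$ is the average of $X_r(p)$ and $X_r(p+r)$, we have $\beta_r\ge4E_r-4E_{2r}-2r$.

Clearly $E_1=d/4$. Moreover $X_R(p)^2\le|X_R(p)|\le(H(p)+H(p+R))/R$, so (1) gives $E_R\le4\tau d/R=o(d)$. Summing over the scales $r=1,2,4,\dots,R/2$ gives $\sum_r\beta_r\ge d/2$.

*Step 4: the probe collects this variation.* Surpluses of different pieces can be collected simultaneously. As $u$ varies, each piece is placed once after each position $v\in[d/4,3d/4)$ of $z$. For each $t<T$, the points $v+tr$ cover $J$.

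Apply Lemma 2 at each $v$ and sum. The average piece of scale $r$ contributes to $\sum_uI(u)$ at least

$$r\Big(\frac{(T-1)\beta_r}{440}-\frac d2\Big)\ge rT\Big(\frac{\beta_r}{880}-\frac d{2T}\Big),$$

and also at least zero. Pieces of this scale have length $rT$ and total length at least $d/(16\log n)$. Thus

$$\sum_uI(u)\ge\frac d{16\log n}\Big(\frac d{1760}-\frac{10d}{2^{16}}\Big)>\frac{d^2}{40000\log n}>2\tau d,$$

contradicting (1). □

In PWSA, a solution marks the phrase boundaries of one sentence so that its phrases can be aligned bijectively with the words of the other sentence $f$. It has exactly $|f|-1$ ones. In VertexCover, a solution is the characteristic string of a cover of size at most $k$. We may take one of size exactly $k$.

**Corollary 1** *For large $n$, two guesses achieve gain $\kappa n/\log n$ in deterministic polynomial time whenever the number of ones in some solution is known. This includes PWSA and VertexCover.*

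*Proof* By Lemma 1(d), the number of ones determines the gain of $y_3$. If that gain is large enough, output $y_3$. Otherwise output $y_1$ and $y_2$. □

## 4 Two guesses

The strings of length $M$ with at most one sign change form a circle. For $0\le\theta<M$, put $c_\theta=(+)^\theta(-)^{M-\theta}$ and $c_{\theta+M}=-c_\theta$, and read indices modulo $2M$. Consecutive strings differ in one position. The next lemma is a discrete one-dimensional Borsuk–Ulam argument.

**Lemma 3** *For any strings $y,y'$, some $c_\theta$ is at edit distance at least $(M-1)/2$ from both.*

*Proof* We first show that $d_E(c_\theta,-c_\theta)\ge M$ for $0\le\theta<M$. The two strings have their runs in opposite orders, so all equal pairs in a pairing carry the same sign. By symmetry, assume there are $k\ge1$ of them and that they are pluses. The first joins a position at most $\theta-k+1$ of $c_\theta$ to a position at least $\theta+1$ of $-c_\theta$. So at least $k$ symbols of $-c_\theta$ are unpaired, and the score is at most zero.

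Now $d_E(c_\theta,y)-d_E(c_{\theta+M},y)$ changes by at most 2 per step and reverses sign after $M$ steps. For some $\theta$ its absolute value is at most 1. By the triangle inequality, both $c_\theta$ and $c_{\theta+M}$ are then at distance at least $(M-1)/2$ from $y$. One of them is at distance at least $M/2$ from $y'$. □

**Theorem 2** *Fix $\epsilon>0$. Suppose a deterministic polynomial-time algorithm, given a satisfiable 3CNF formula on $n$ variables, outputs two strings, one of which is within edit distance $n/2-n^\epsilon$ of a satisfying assignment. Then P = NP.*

*Proof* Let $F$ be a 3CNF formula on $N$ variables, and put $M=\lceil(2N+1)^{1/\epsilon}\rceil$. We maintain a set of assignment prefixes of a common length. The invariant is that if $F$ is satisfiable, some prefix extends to a satisfying assignment.

Suppose the set has at least $2M$ members, and label $2M$ of them $\pi_\theta$. Put new variables $z_1,\dots,z_M$ before those of $F$. Add the clauses

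$$z_1\vee\neg z_i\vee z_{i+1},\qquad \neg z_1\vee z_i\vee\neg z_{i+1}\qquad(1\le i<M),$$

which force $z$ to be some $c_\theta$.

Among these strings, $c_\theta$ is identified by two variables: the pair at its sign change, or $z_1,z_M$ if it is constant. So clauses of width three express that $z=c_\theta$ implies the prefix $\pi_\theta$. The new formula has $n=M+N$ variables.

Run the algorithm on it, with a clock, and find $\theta$ as in Lemma 3 for the two outputs. Every assignment starting with $c_\theta$ is at distance at least $(M-1)/2-N>n/2-n^\epsilon$ from both. If the new formula is satisfiable, it therefore has a solution using another prefix. If it is not, none of the labelled prefixes is needed. In both cases we may discard $\pi_\theta$.

Starting from the empty prefix, alternately extend all prefixes by both values and prune to fewer than $2M$. After $N$ extensions, test the remaining assignments. □

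## 5 Many guesses

We construct a random string on which any fixed guess has small gain with overwhelming probability. A guess can fit only a few run lengths at once, so we choose the run length at random in each block. A guess might still change its run length in step with the blocks, so we randomize the block length too.

Throughout, $K$ is a sufficiently large power of two, and

$$\ell=\log K,\qquad \Lambda=K^4,\qquad b_0=\Lambda^{2K+3}.$$

Constants in $O(\cdot)$ do not depend on $K$. Let $G^*(x,y)$ be the maximum of zero and the gains $G(x,y')$ over substrings $y'$ of $y$.

### 5.1 Concatenation

Let $x=x_1\cdots x_M$, with blocks of even length $b$, and let $|y|=2Mb$. Cut $y$ into $4M$ *cells* of length $b/2$. The *window* $y[j]$ consists of cells $j,\dots,j+3$. A *chain* is a sequence of pairs $(i,j)$ strictly increasing in both coordinates.

**Lemma 4** $G^*(x,y)\le2b+\max_{\text{chains}}\sum_{(i,j)}G^*(x_i,y[j])$.

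*Proof* Split as in Lemma 1(a), and drop blocks whose gain is not positive. The remaining segments of $y$ have lengths strictly between $b/2$ and $3b/2$. They start in distinct cells, and each lies in the window of its starting cell. The exceptions are at most three segments starting in the last three cells, each of gain at most $b/2$. □

**Lemma 5** *Let $Z_{ij}\in[0,1]$ be a random array with $M$ independent rows. Suppose $\mathbb EZ_{ij}^2\le v_j$, and put $V=\sum_jv_j$. With probability at least $1-\ell2^{-M/K}$, every chain has sum at most $3M/K+8\ell\sqrt{MV}$.*

*Proof* Fix $a\in\{1,\dots,\ell\}$. By Markov's inequality, the probability of a chain of $s$ entries that are all at least $2^{-a}$ is at most

$$\binom Ms\frac{(4^aV)^s}{s!}\le\Big(\frac{e^24^aMV}{s^2}\Big)^s .$$

For $s=\lceil4\cdot2^a\sqrt{MV}+M/K\rceil$ this is at most $2^{-M/K}$. Now sum the inequality $Z_{ij}\le1/K+\sum_a2^{1-a}\mathbf 1[Z_{ij}\ge2^{-a}]$ along a chain. □

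### 5.2 One run length

For $\mu,m\in[-1,1]$, define the *energy*

$$\mathrm{en}(\mu,m)=\frac{(\mu-m)^2}{1-|m|+|\mu-m|},\qquad\text{with }0/0=0 .$$

The denominator reflects that shifts are cheap where a guess is almost constant.

**Lemma 6** *Let $r=K\rho$, $T=K^2$ and $x=\xi_1^r\cdots\xi_T^r$, with independent uniform signs. Fix $y$ of length $2rT$ and $m\in[-1,1]$. Cut $y$ into blocks of length $\rho$, let $\mu(j)$ be the mean of the block containing $j$, and put $\mathcal E=\sum_j\mathrm{en}(\mu(j),m)$. With probability at least $1-K^{-2}$,*

$$G^*(x,y)=O(\ell^3)\,(\mathcal E+rT/K).$$

*Proof* Put $\lambda=1-|m|$, $f=\mu-m$ and $\eta=\ell^{-2}$. Obtain $f'$ from $f$ by zeroing all values with $|f|>\eta\lambda$, and extend it by zero outside $y$. Then

$$\sum_j|f-f'|\le(1+\ell^2)\mathcal E,\qquad \sum_jf'^2\le2\lambda\mathcal E .$$

Let $B_t(s)$ be the sum of $f'$ over $((t-1)r+s,\,tr+s]$.

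Consider the sequences $a_t=1$, $a_t=B_t(s)$ and $a_t=B_t(s)-B_t(s')$, where $s,s'$ are multiples of $\rho$ of absolute value at most $3rT$. There are $K^{O(1)}$ of them. By Hoeffding's inequality, with probability at least $1-K^{-2}$ they all satisfy

$$\Big|\sum_{t\in U}\xi_ta_t\Big|=O\Big(\sqrt{\ell\sum\nolimits_{t\in U}a_t^2}\Big)\quad\text{for every interval }U\subseteq[1,T]. \tag{2}$$

Assume (2) from now on.

By Lemma 1(a,c), twice the gain of a substring is at most

$$\sum_t\Big(\xi_t\sum_{q_{t-1}<j\le q_t}y_j-|q_t-q_{t-1}-r|\Big)$$

for some $q_0\le\dots\le q_T$. Rounding the $q_t$ down to multiples of $\rho$ changes this by at most $4rT/K$. After rounding, we may replace $y_j$ by $m+f(j)$.

Put $s_t=q_t-tr$ and $W=\sum_t|s_t-s_{t-1}|$. The term $m$ contributes at most $mr\sum_t\xi_t+|m|W$, and $|\sum_t\xi_t|=O(\sqrt\ell\,T/K)$ by (2). The sum of $f'$ over $(q_{t-1},q_t]$ differs from $B_t(s_t)$ by at most $\eta\lambda|s_t-s_{t-1}|$. Twice the gain is therefore at most

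$$\sum_t\xi_tB_t(s_t)-(1-\eta)\lambda W+O(\ell^2)(\mathcal E+rT/K). \tag{3}$$

We bound the first sum by chaining. For $h=\rho,2\rho,4\rho,\dots,r$, define a slowly changing approximation $s^h$ to $s$. It starts at a multiple of $h$ nearest to $s_1$. It keeps its value while that value is at distance less than $h$ from $s_t$, and otherwise moves to a multiple of $h$ nearest to $s_t$. Thus $s^\rho=s$, and $s^h$ changes at most $2W/h$ times.

Put $a_t^r=B_t(s_t^r)$, and $a_t^h=B_t(s_t^h)-B_t(s_t^{2h})$ for $h<r$. Then $B_t(s_t)=\sum_ha_t^h$. Each $a_t^h$ is a signed sum of at most $6h$ values of $f'$, all in $(q_t-2r,q_t+r]$. So $(a_t^h)^2\le6hS_t$, where $S_t$ is the sum of $f'^2$ over that interval.

Steps with $q_t-q_{t-1}\ge r/2$ count each position at most six times in $\sum_tS_t$. There are at most $2W/r$ other steps, each with $S_t\le3r\eta^2\lambda^2$. Hence

$$\sum_tS_t\le12\lambda\mathcal E+6\eta^2\lambda^2W .$$

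For each $h$, the shifts defining $a^h$ are constant on each of at most $1+3W/h$ intervals. By (2) and Cauchy–Schwarz,

$$\sum_t\xi_ta_t^h=O\Big(\sqrt{\ell\,(r+W)\sum\nolimits_tS_t}\Big).$$

Summing over the $\ell+1$ values of $h$ gives

$$\sum_t\xi_tB_t(s_t)\le O(\ell^{3/2})\Big(\sqrt{\lambda(r+W)\mathcal E}+\eta\lambda(r+W)\Big)\le\tfrac12\lambda(r+W)+O(\ell^3\mathcal E).$$

In (3), the terms in $W$ now have a nonpositive sum, and $r\le rT/K$. □

### 5.3 Mixing run lengths

Fix $y$ of length $2b_0$. An *$a$-block* is one of the consecutive intervals of length $\Lambda^a$ that partition its positions. Let $\mu_a(j)$ be the mean of $y$ on the $a$-block containing $j$, and put

$$e_k(j)=\mathrm{en}(\mu_{k-1}(j),\mu_k(j)),\qquad 1\le k\le K .$$

For $K\le a\le2K+1$, let $p_{a,k}(j)$ be the mean of $e_k/3$ on the $a$-block containing $j$. Let $\Delta_a$ be the mean of $\sum_k(p_{a,k}-2p_{a+1,k})^+$ over all positions.

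**Lemma 7** *We have $\sum_kp_{a,k}(j)\le1$ for all $a,j$, and $\sum_{a=K+1}^{2K}\Delta_a=O(\ell)$.*

*Proof* The function $\varphi(u)=\frac{1+u}2\ln(1+u)+\frac{1-u}2\ln(1-u)$ takes values in $[0,\ln2]$, and $\varphi''(u)=1/(1-u^2)$. Between $m$ and $\mu$ we have $1-u^2\le2(1-|m|+|\mu-m|)$. So for $|m|<1$,

$$\varphi(\mu)-\varphi(m)-\varphi'(m)(\mu-m)\ge\mathrm{en}(\mu,m)/4 .$$

Take $\mu=\mu_{k-1}$ and $m=\mu_k$, and average over a $k$-block. The linear term vanishes. If $|m|=1$, the block is constant and has no energy. Telescoping over $k$ shows that $\sum_ke_k$ has mean at most $4\ln2<3$ on every $K$-block. This proves the first claim.

Consequently $\psi_a=\sum_kp_{a,k}\ln p_{a,k}$ lies in $[-\ln(K+1),0]$. The mean of $\psi_a-\psi_{a+1}$ equals the mean of $\sum_k\big(u\ln(u/v)-u+v\big)$, where $u=p_{a,k}$ and $v=p_{a+1,k}$. Each summand is at least $(u-v)^2/(2\max(u,v))\ge(u-2v)^+/4$. Telescoping over $a$ proves the second claim. □

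A random string has *type $k$* if it consists of constant blocks of length $K\Lambda^{k-1}$ with independent uniform signs.

**Lemma 8** *Let $x$ have type $k\le K$ and length $b$ divisible by $2\Lambda^{K+1}$. Let $y'$ be a substring of $y$ of length $2b$ made of whole $K$-blocks. With probability at least $1-2^{-K^4}$,*

$$G^*(x,y')=O(\ell^3)\Big(\sum\nolimits_{j\in y'}e_k(j)+b/K\Big).$$

*Proof* Apply Lemma 4 with $M\ge2K^5$ blocks of length $b'=K^3\Lambda^{k-1}$. At most $6M/K$ windows cross a boundary between $k$-blocks. They contribute $O(b/K)$ to any chain.

On any other window $\mu_k$ is constant, and Lemma 6 applies with $\rho=\Lambda^{k-1}$ and $m=\mu_k$. Let $Z_{ij}$ indicate that its conclusion fails for block $i$ and window $j$. By Lemma 5 with $V\le4M/K^2$, except with probability $\ell2^{-2K^4}$ every chain contains $O(\ell M/K)$ failures. Each contributes at most $b'/2$.

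For the remaining pairs, add the bounds of Lemma 6. Every position lies in at most four windows. □

A *superblock* is the following random string of length $b_0$. Choose $a$ uniformly from $\{K+1,\dots,2K\}$. Concatenate independent blocks of length $2\Lambda^a$, where block $i$ has a uniformly random type $k_i\in\{1,\dots,K\}$.

**Lemma 9** *For a superblock $x$ and any fixed $y$ of length $2b_0$, we have $\mathbb E\,G^*(x,y)^2=O(\ell^9b_0^2/K^2)$.*

*Proof* Condition on $a$, and apply Lemma 4 with $M=b_0/(2\Lambda^a)$ blocks. The cells are the $a$-blocks, and we write $p_{a,k}(j)$ for the value on cell $j$.

There are $2^{O(K\ell)}$ pairs of a block and a window. So, except with probability $o(K^{-2})$, the bound of Lemma 8 holds for all of them. Splitting each window into its four cells gives

$$G^*(x,y)=O(\ell^3)\Big(b_0/K+\Lambda^a\max_{\text{chains}}\sum_{(i,j)}p_{a,k_i}(j)\Big).$$

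We use $p_{a,k}\le2p_{a+1,k}+(p_{a,k}-2p_{a+1,k})^+$ and treat the two terms separately.

Divide both the blocks and the cells into consecutive groups of $\Lambda$. By the Chernoff bound, except with probability $MKe^{-K^3/3}=o(K^{-2})$, no type occurs more than $2\Lambda/K$ times in a group of blocks. On a group of cells, $p_{a+1,k}$ is constant for each $k$, and these constants sum to at most 1. A chain meets at most $5M/\Lambda$ pairs of groups. So the first term contributes at most $20M/K$.

For the second term, take $Z_{ij}=(p_{a,k_i}(j)-2p_{a+1,k_i}(j))^+$. Since $Z_{ij}^2\le Z_{ij}$ and $k_i$ is uniform, Lemma 5 applies with $V=4M\Delta_a/K$.

Altogether, except with probability $K^{-2}$,

$$G^*(x,y)=O(\ell^4)\,b_0\big(1/K+\sqrt{\Delta_a/K}\big).$$

Always $G^*(x,y)\le b_0$. Square, average over the $K$ values of $a$, and use Lemma 7. □

**Lemma 10** *There is a constant $C\ge1$ for which the following holds, with $\epsilon_K=C\ell^{11/2}/K$. Let $x$ consist of $M\ge K$ independent superblocks, and let $n=|x|$. For every fixed $y$ with $|y|\le2n$,*

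$$\Pr[G^*(x,y)>\epsilon_Kn]\le\ell2^{-M/K}.$$

*Proof* Pad $y$ to length $2n$. Apply Lemmas 4 and 5 with $Z_{ij}=G^*(x_i,y[j])/b_0$. By Lemma 9, we may take $V=O(M\ell^9/K^2)$. □

### 5.4 Covering and list decoding

Write $\delta(n)=(\log\log n)^7/\log n$. Fix $\gamma>0$, and let $K$ be the largest power of two with $b_0\le n^\gamma$. Then $K=\Theta(\log n/\log\log n)$, so $\epsilon_K=o(\delta(n))$.

**Theorem 3** *Fix $0<\gamma<1$ and let $n$ be large. For every set of at most $2^{n^{1-\gamma}}$ strings, some $x\in\{\pm\}^n$ is at edit distance more than $n/2-\delta(n)n$ from all of them.*

*Proof* Take the largest $K$ with $b_0\le n^{\gamma/2}$. Let $x$ consist of $\lfloor n/b_0\rfloor$ independent superblocks followed by arbitrary padding. The padding changes gains by $O(b_0)$. Lemma 10 and a union bound handle all guesses short enough to have positive gain. □

Let $\mathrm{Rate}(\epsilon)$ be the supremum of the rates of infinite families of binary codes in which every string is within edit distance $(1/2-\epsilon)n$ of only polynomially many codewords, $n$ being the code length.

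**Corollary 2** *For small $\epsilon>0$,*

$$2^{-O(\epsilon^{-1}\log^7(1/\epsilon))}\le\mathrm{Rate}(\epsilon)\le2^{-\Omega(1/\epsilon)}.$$

*Proof* For the upper bound, use Theorem 1 on blocks of length $b=\lfloor2^{\kappa/(2\epsilon)}\rfloor$. For large $n$, the at most $3^{n/b}$ concatenations of guesses cover all strings within distance $(1/2-\epsilon)n$. So a code has at most $3^{n/b}\,\mathrm{poly}(n)$ words.

For the lower bound, take the least admissible $K$ with $\epsilon_K<\epsilon$. Then $\log(Kb_0)=O(\epsilon^{-1}\log^7(1/\epsilon))$. Let $n$ be a large multiple of $4Kb_0$, and put $t=n/(2Kb_0)$. Draw $2^{t/2}$ strings as in Lemma 10.

A fixed $y$ is within the required distance of each with probability at most $2^{-t}$. It is that close to $L=12Kb_0$ of them with probability at most $2^{-tL/2}=2^{-3n}$. A union bound over $|y|\le2n$ shows that, for some draw, this happens for no $y$. In particular no word is drawn $L$ times, so the code has at least $2^{t/2}/L$ distinct words. □

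### 5.5 Hardness for lists

We use the following theorem of Guruswami and Sudan (1999). Given $m$ distinct points of $\mathbb F_q^2$, all polynomials of degree at most $D$ through more than $\sqrt{Dm}$ of them can be listed in time polynomial in $m$ and $q$.

**Theorem 4** *Suppose a randomized polynomial-time algorithm, given a satisfiable 3CNF formula on $n$ variables, outputs a list of strings. Suppose that with probability at least $1/\mathrm{poly}(n)$, one of them is within edit distance $n/2-\delta(n)n$ of a satisfying assignment. Then NP = RP.*

*Proof* Let $F$ be a 3CNF formula on $N$ variables, padded so that $N$ is a large power of two. Put $q=N^3$ and $b=N^6$. Take the largest $K$ with $b_0\le\sqrt N$, and let $\epsilon=\epsilon_K\ge1/\log N$.

For each $(t,v)\in\mathbb F_q^2$, independently draw a string $C_{t,v}$ of length $b$ as in Lemma 10. Say that a string $y'$ of length $2b$ *suggests* $(t,v)$ if $G^*(C_{t,v},y')>\epsilon b$. For fixed $y'$ and $(t,v)$, this has probability at most $2^{-2N^5}$. So the probability that any $y'$ suggests $2N$ pairs is at most

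$$2^{2b}(q^2)^{2N}2^{-4N^6}=o(1).$$

Assume that none does.

For an assignment $\alpha\in\{0,1\}^N$, let $P_\alpha(t)=\sum_i\alpha_it^{i-1}$. A circuit with $O(q^2\log q)$ gates computes all the indicators $[P_\alpha(t)=v]$ from $\alpha$. Form $F'$ from $F$, clauses describing these gates, and $qb$ new *main* variables in $q$ blocks of length $b$. Add two-literal clauses saying that if $[P_\alpha(t)=v]$ holds, then block $t$ equals $C_{t,v}$.

List the main variables first. The formula $F'$ has $n=qb+O(b\log N)$ variables and is satisfiable exactly when $F$ is. In every solution, the main part $x$ is the concatenation of the strings $C_{t,P_\alpha(t)}$ for some $\alpha$ satisfying $F$.

Suppose a listed string $y$ has gain at least $\delta(n)n$ on such a solution. Since $\epsilon=o(\delta(n))$, Lemma 1(b) gives $G(x,y)\ge3\epsilon qb$ and $|y|\le2qb$. Split $y$ as in Lemma 1(a). Each block has gain at most $b/2$, so at least $4\epsilon q$ blocks have gain above $\epsilon b$.

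Pad $y$, and take at most $5q$ windows of length $2b$ at spacing $b/2$, so that each of these blocks faces a segment inside a window. In polynomial time, compute all pairs suggested by the windows. There are at most $10qN$ such pairs, and $P_\alpha$ passes through at least $4\epsilon q>\sqrt{10qN^2}$ of them. The Guruswami–Sudan algorithm therefore lists $P_\alpha$.

Do this for every listed string of length at most $2qb$, and accept only if a recovered assignment satisfies $F$. Polynomially many repetitions give an RP algorithm for 3SAT. □

**Corollary 3** *Theorem 4 also holds for VertexCover, with $n$ the number of vertices.*

*Proof* Apply the standard reduction (Garey and Johnson 1979) to $F'$. It uses an edge joining the two literals of each variable, and a triangle attached to the literals of each clause. Represent each clause involving a main variable instead by a single edge between its two literals. Let $k$ be the number of variables plus twice the number of triangles.

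A cover of size at most $k$ exists exactly when $F'$ is satisfiable. The literals in such a cover are precisely the true literals of a solution.

List the positive main literals first, then the negative ones, and then the other $O(b\log N)$ vertices. The witness begins with $x$ followed by $-x$. By Lemma 1, a successful guess has a prefix or a complemented suffix with gain at least $3\epsilon qb$ on $x$. Decode all of these as before. □

### 5.6 Previous work on lists and edit distance

Recovering witnesses by list decoding goes back to Kumar and Sivakumar (1999) and Feige et al. (2000). Sheldon and Young (2013) introduced repeated elimination of candidates into this subject, for Hamming distance and the universal verifier. Theorem 2 uses that idea. Two opposite points of our circle, $(+)^{M/2}(-)^{M/2}$ and its complement, already appear in the one-guess proofs of Fleming et al. (2015).

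The closest work to Section 5 is that of Guruswami, Haeupler and Shahrasbi (2020). They list-decode binary codes from $\gamma n$ insertions and $\delta n$ deletions whenever $\gamma+2\delta\le1-\epsilon$, efficiently and at rate $\exp(-\epsilon^{-10}\log^2(1/\epsilon))$. Treating a substitution as a deletion and an insertion, this handles edit fractions below $1/3$. Corollary 2 reaches $1/2-\epsilon$ and nearly determines the rate. It concerns a different error model and makes no claim of efficient decoding.

We borrow from that paper the use of widely separated run lengths, due to Bukh and Ma (2014), the martingale of local densities, and decoding by overlapping windows. Storing a block's index in its inner codeword follows Schulman and Zuckerman (1999). Lemma 5 is a weighted form of the first-moment bound for increasing subsequences (Hammersley 1972).

On the algorithmic side, Guruswami, He and Li (2021) exploit oscillation at many scales to find two strings with a long common subsequence in any sufficiently large set. Lenz et al. (2019) construct covering codes for a fixed number of insertions or deletions. We know of no earlier counterpart of Theorem 1, in which a constant number of fixed strings is close to every string.

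**Table 1** Gains in polynomial time, for large $n$

| Guesses | 3SAT | VertexCover | PWSA |
|---|---|---|---|
| One (Fleming et al. 2015) | $n^\epsilon$ is NP-hard | $n^\epsilon$ is NP-hard | $n^\epsilon$ is NP-hard |
| Two | $n^\epsilon$ is NP-hard | $\kappa n/\log n$ achievable | $\kappa n/\log n$ achievable |
| Three | $\kappa n/\log n$ achievable | $\kappa n/\log n$ achievable | $\kappa n/\log n$ achievable |
| Polynomially many | $\delta(n)n$ implies NP = RP | $\delta(n)n$ implies NP = RP | no hardness proved here |

## 6 Conclusions

The barrier $n/2-n^\epsilon$ for edit distance depends on the number of guesses. Assuming P ≠ NP, the second guess breaks it for phrase-to-word alignment and vertex cover, and the third for 3SAT. Assuming NP ≠ RP, the best gain for 3SAT and vertex cover with any larger polynomial number of guesses is $n/(\log n)^{1+o(1)}$. These statements are asymptotic, and our constants are far too large for sentences of realistic length.

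Three questions remain. We do not know whether the factor $(\log\log n)^7$ can be removed. We have not proved the list lower bound for PWSA. Finally, two of our three guesses are shorter than the solution, and the proof relies on this. It would be interesting to know how many guesses are needed if all must have length exactly $n$.

## References

Berger B (1997) The fourth moment method. SIAM J Comput 26(4):1188–1207

Bukh B, Ma J (2014) Longest common subsequences in sets of words. SIAM J Discrete Math 28(4):2042–2049

DeNero J, Klein D (2008) The complexity of phrase alignment problems. In: Proceedings of ACL-08: HLT, short papers, pp 25–28

Feige U, Langberg M, Nissim K (2000) On the hardness of approximating NP witnesses. In: APPROX 2000, LNCS 1913, pp 120–131

Fleming N, Kolokolova A, Nizamee R (2015) Complexity of alignment and decoding problems: restrictions and approximations. Mach Translat 29:163–187

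Garey MR, Johnson DS (1979) Computers and intractability. Freeman, San Francisco

Guruswami V, Haeupler B, Shahrasbi A (2020) Optimally resilient codes for list-decoding from insertions and deletions. In: STOC 2020. arXiv:1909.10683

Guruswami V, He X, Li R (2021) The zero-rate threshold for adversarial bit-deletions is less than 1/2. In: FOCS 2021

Guruswami V, Sudan M (1999) Improved decoding of Reed–Solomon and algebraic-geometry codes. IEEE Trans Inf Theory 45(6):1757–1767

Hamilton M, Müller M, van Rooij I, Wareham T (2007) Approximating solution structure. Dagstuhl Seminar Proceedings 07281

Hammersley JM (1972) A few seedlings of research. In: Proceedings of the sixth Berkeley symposium on mathematical statistics and probability, vol 1, pp 345–394

Kumar R, Sivakumar D (1999) Proofs, codes, and polynomial-time reducibilities. In: Proceedings of the 14th IEEE conference on computational complexity, pp 46–53

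Lenz A, Rashtchian C, Siegel PH, Yaakobi E (2019) Covering codes using insertions or deletions. arXiv:1911.09944

Schulman LJ, Zuckerman D (1999) Asymptotically good codes correcting insertions, deletions, and transpositions. IEEE Trans Inf Theory 45(7):2552–2557

Sheldon D, Young NE (2013) Hamming approximation of NP witnesses. Theory Comput 9(22):685–702
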